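# EXACT MINIMAX ESTIMATION OF AN INFINITELY SMOOTH DENSITY AT CENSORING ATOMS AND AT THE END OF FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density whose Fourier transform decays like $\exp(-\delta|t|^r)$, $0<r<1$, is estimated at a point from right-censored data. The exact local minimax risk is known at continuity points of the censoring distribution that lie strictly before the end of follow-up. We determine it at every point before the end, for every censoring distribution. Under regular variation we also determine it at the end point, where the rate changes, and throughout the adjacent boundary layer. One estimator, which uses no knowledge of the censoring distribution, is efficient in all these cases.

*Key words and phrases:* Bessel kernel, end of follow-up, local minimax risk, random censorship, Wiener–Hopf factorization.

## 1. Introduction and some definitions

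Let $T_1,\dots,T_n$ be lifetimes with density $f$ and distribution function $F$, and let $C_1,\dots,C_n$ be censoring times with distribution function $G$, all $2n$ variables being independent. Only $Z_i=T_i\wedge C_i$ and $\Delta_i=I\{T_i\le C_i\}$ are recorded, and $f(x)$ is to be estimated. Write $\bar F=1-F$ and $\bar G=1-G$, and call $\tau=\inf\{y:G(y)=1\}$ the *end of follow-up*.

For a set $V$ of densities, the maximal and the minimax risk at $x$ are

$$R_n(\tilde f_n,V,x)=\sup_{f\in V}E_f(\tilde f_n(x)-f(x))^2,\qquad r_n(V,x)=\inf_{\tilde f_n}R_n(\tilde f_n,V,x).$$

Here $G$ is fixed, so the infimum includes estimators that use $G$. An estimator is *efficient* if the ratio of the two risks tends to one.

Without censoring, the exact asymptotics of such risks were found by Ibragimov and Hasminskii (1982) for band-limited densities and by Golubev and Levit (1996) for analytic ones. Belitser (1998) treated analytic densities under mild censoring. The closest work to ours is Belitser and Levit (2001), on the class of Definition 2.1 below. They proved that

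$$r_n(V,x)\sim\frac{1}{\pi n\bar G(x)}\Big(\frac{\log n}{2\delta}\Big)^{1/r}\sup_{f\in V}f(x)\tag{1.1}$$

if $x<\tau$, $G$ is continuous at $x$, and $V$ is a small neighbourhood of a density $f_0$ with $F_0(x)<1$.

Among later papers, Berg *et al.* (2020) study infinite-order kernels for censored data, and Ibragimov (2006) studies entire densities observed on an interval. For finite smoothness, pointwise rates at degenerate or boundary points are given by Gaïffas (2005) and, through Christoffel functions, by Bertin and Klutchnikoff (2026). We know of no counterpart of (1.1) at an atom of $G$ or at $\tau$. Both cases arise naturally when subjects leave at scheduled times or follow-up has a fixed length.

In this paper we supply these counterparts. At an atom, $\bar G(x)$ in (1.1) must be replaced by the logarithmic mean of $\bar G(x-)$ and $\bar G(x)$. If $\bar G(\tau-u)$ behaves like $u^\alpha$, $\alpha\ge0$, the risk at $\tau$ has order $(\log n)^{(1+\alpha)(1+1/r)}/n$, and we find its constant. We also obtain the exact risk across the transition from $\tau$ to the interior. The neighbourhood is arbitrary and may be the whole class.

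We reduce the statistical problem, for arbitrary $G$, to a quadratic extremal problem, and then evaluate the latter. Several ideas are borrowed. The lower bound uses a hardest one-dimensional subfamily (cf. Donoho and Liu (1991)), with the van Trees inequality and the cut-off function used by Belitser and Levit (2001). For a step weight, the extremal problem is solved by the resolvent formula of Krein (1958), which contains the filtering formula of Yovits and Jackson (1955). Logarithmic means and Bessel functions are known to govern polynomial Christoffel functions at jumps and end points; see Foulquié Moreno *et al.* (2011), Nevai and Totik (2015) and Danka and Totik (2018). Our multiplier and compactness arguments are modelled on that theory; see also Lubinsky (2008).

## 2. Main results

We write $\hat h(t)=\int e^{ity}h(y)dy$ and $I_W$ for the indicator of $W$. The letter $C$ without an index denotes constants that may change from line to line.

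DEFINITION 2.1. Fix $\delta,P>0$ and $0<r<1$. Let $\mathcal H$ be the Hilbert space of real continuous functions $h\in L^2(\mathbb R)$ with

$$\|h\|^2=\frac1{2\pi}\int e^{2\delta|t|^r}|\hat h(t)|^2dt<\infty,$$

and let $\mathcal F$ be the set of probability densities with $\|f\|^2<P$. A *neighbourhood* is a nonempty subset of $\mathcal F$ that is open for the distance $\|f-g\|+\int|f-g|$.

This is the strongest topology allowed by Belitser and Levit (2001), so all their neighbourhoods are included. Fourier inversion and the Cauchy–Schwarz inequality give

$$\sup|h|+\sup|h'|\le C\|h\|.\tag{2.1}$$

For a neighbourhood $V$ put $f_V(x)=\sup_{f\in V}f(x)$. This function is finite and continuous by (2.1). It is positive, since a member of $V$ can be mixed with a small multiple of a Gaussian density.

DEFINITION 2.2. For a bounded measurable $w\ge0$ and $N>0$, put

$$Q_N(h;w)=\int h^2w+\frac{\|h\|^2}{N},\qquad K_N(x;w)=\sup_{0\ne h\in\mathcal H}\frac{h(x)^2}{Q_N(h;w)}.$$

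The quantity $K_N(x;w)$ increases with $N$ and decreases with $w$. By the Riesz theorem there is a unique $k=k_{N,x,w}\in\mathcal H$ with

$$\int khw+N^{-1}\langle k,h\rangle=h(x)\quad\text{for all }h\in\mathcal H,\tag{2.2}$$

and it satisfies $k(x)=Q_N(k;w)=K_N(x;w)$.

We now construct the estimator. For large $n$ let

$$b=1/\log\log n,\qquad m=\lfloor nb^{1/4}\rfloor,\qquad M=\lceil b^{-1/4}\rceil,\qquad W=[x-b,x+b].\tag{2.3}$$

Order the first $m$ observations so that $Z_{(1)}\le\dots\le Z_{(m)}$, with indicators $\Delta_{(i)}$, and set

$$\tilde w(y)=\prod_{i\le m-M:\ Z_{(i)}\le y}\Big(1-\frac{1-\Delta_{(i)}}{m-i+1}\Big).\tag{2.4}$$

This is the Kaplan–Meier estimator of $\bar G$, stopped when $M$ subjects remain at risk. It is strictly positive. With $\tilde k=k_{n\log n,\,x,\,\tilde wI_W}$ define

$$\tilde f_n(x)=\frac1{n-m}\sum_{i=m+1}^n\Delta_i\,\tilde k(Z_i)I_W(Z_i).\tag{2.5}$$

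The estimator depends on $\delta$ and $r$, but not on $G$, $P$ or $V$.

The first two theorems need no assumption on $G$. Put $n_\pm=n\exp(\pm\sqrt{\log n})$. All three theorems are proved in Section 5.

THEOREM 2.1. *There are $n_0$ and $\epsilon_n\to0$, depending only on $\delta,r,P$, such that for all $n\ge n_0$, all $G$, all $x$ and all $f\in\mathcal F$,*

$$nE_f(\tilde f_n(x)-f(x))^2\le(f(x)+\epsilon_n)K_{n_+}(x;\bar G).$$

THEOREM 2.2. *For every $G$, every neighbourhood $V$ and every sequence $x_n$ with a finite limit $x\le\tau$,*

$$\liminf_{n\to\infty}\frac{n\,r_n(V,x_n)}{K_{n_-}(x_n;\bar G)}\ge f_V(x).$$

To make these bounds explicit we need some notation. Let $\mathcal L(p,q)=(p-q)/(\log p-\log q)$, with $\mathcal L(p,p)=p$. For $N>1$ put

$$a_N=\Big(\frac{\log N}{2\delta}\Big)^{1/r},\qquad \kappa_N=\frac{r}{\pi(r+1)}\,a_N\log N.$$

For $\alpha\ge0$, with $J_\alpha$ the Bessel function, put

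$$j_\alpha(z)=z^{-\alpha/2}J_\alpha(2\sqrt z)=\sum_{l\ge0}\frac{(-z)^l}{l!\,\Gamma(l+\alpha+1)},\qquad B_\alpha(u,v)=\int_0^1j_\alpha(ut)j_\alpha(vt)\,t^\alpha dt.$$

Finally, for $z>1$ and $u>0$ let

$$D(z)=\frac1{2\pi}\int_{-1}^1\frac{1-|t|^r}{(z-t)^2}\,dt,\qquad A_N(u)=a_N\,D^{-1}\Big(\frac{a_Nu}{\log N}\Big).$$

Since $(1-y)^{-2}+(1+y)^{-2}$ increases on $(0,1)$, the function $z^2D(z)$ decreases, from $\infty$ to $r/(\pi(r+1))$. Hence the inverse function $D^{-1}$ exists on $(0,\infty)$, and

$$A_N(u)\ge\max\{a_N,\sqrt{\kappa_N/u}\},\qquad \lambda^{-1/2}\le\frac{D^{-1}(\lambda y)}{D^{-1}(y)}\le1\quad(\lambda\ge1).\tag{2.6}$$

Near the end of follow-up we use the following condition.

**(RV)** $\tau<\infty$, and for some $\alpha\ge0$ and all $\lambda>0$, $\ \bar G(\tau-\lambda u)/\bar G(\tau-u)\to\lambda^\alpha$ as $u\downarrow0$.

Every $G$ with an atom at $\tau$ satisfies (RV) with $\alpha=0$. Uniform censoring satisfies it with $\alpha=1$.

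THEOREM 2.3. *Let $V$ be any neighbourhood and let $x_n\to x$. In each of the following cases,*

$$r_n(V,x_n)\sim R_n(\tilde f_n,V,x_n)\sim f_V(x)\,\psi_n/n.$$

(a) *$G$ is arbitrary, $x<\tau$, and either $x_n\equiv x$ or $G$ is continuous at $x$. Here*

$$\psi_n=\frac{a_n}{\pi\,\mathcal L(\bar G(x-),\bar G(x))}.$$

(b) *(RV) holds, $x_n\le x=\tau$, and $\kappa_n(\tau-x_n)\to s\in[0,\infty)$. Here*

$$\psi_n=\frac{\kappa_nB_\alpha(s,s)}{\bar G(\tau-1/\kappa_n)}.$$

(c) *(RV) holds, $x_n<x=\tau$, and $\kappa_n(\tau-x_n)\to\infty$. Here*

$$\psi_n=\frac{A_n(\tau-x_n)}{\pi\,\bar G(x_n)}.$$

Since $B_\alpha(0,0)=1/(\Gamma(\alpha+1)\Gamma(\alpha+2))$, part (b) gives the risk at the end point in closed form.

COROLLARY 2.1. *If $\bar G(\tau-u)\sim c_Gu^\alpha$ as $u\downarrow0$, with $c_G>0$ and $\alpha\ge0$, then for every neighbourhood $V$*

$$\lim_{n\to\infty}\frac{n\,r_n(V,\tau)}{(\log n)^{(1+\alpha)(1+1/r)}}=\frac{f_V(\tau)}{c_G\,\Gamma(\alpha+1)\Gamma(\alpha+2)}\left(\frac{r}{\pi(r+1)(2\delta)^{1/r}}\right)^{1+\alpha}.$$

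*Remark 2.1.* Part (a) contains (1.1). At an atom, put $p=\bar G(x-)>q=\bar G(x)$. The leading variance term of the symmetric kernel estimator of Belitser and Levit (2001) then involves the harmonic mean $2pq/(p+q)$ in place of $\mathcal L(p,q)$, so it exceeds the minimax risk. Their lower bound (their Theorem 2.2) is printed without a continuity assumption. Since $\mathcal L(p,q)>q$, that assumption is needed there too.

*Remark 2.2.* In case (c), $A_n(\tau-x_n)\sim a_n$ if and only if $(\tau-x_n)(\log n)^{1/r-1}\to\infty$. Thus the layer in which (1.1) fails has width of order $(\log n)^{1-1/r}$. This exceeds the interior bandwidth $1/a_n$ by a factor of order $\log n$.

*Remark 2.3.* If (RV) holds and $G$ has no atom in $[x_0,\tau)$, then $R_n(\tilde f_n,V,x)/r_n(V,x)\to1$ uniformly in $x\in[x_0,\tau]$. Indeed, every sequence of such points has a subsequence of type (a), (b) or (c). When (RV) fails, Theorems 2.1 and 2.2 still hold at $\tau$, but we do not claim that the two bounds agree.

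## 3. Auxiliary results

For a real, continuous, integrable $\phi$ put $\mu(\phi)=(2\pi)^{-1}\int e^{\delta|t|^r}|\hat\phi(t)|dt$. Note that $\sup|\phi|\le\mu(\phi)$.

LEMMA 3.1. *Let $0<\mu(\phi)<\infty$. Then $\|\phi h\|\le\mu(\phi)\|h\|$ for $h\in\mathcal H$. If $\phi^2w_1\le\lambda w_2$ almost everywhere, with $\lambda>0$, then*

$$\phi(x)^2K_N(x;w_2)\le\lambda\,K_{N\mu(\phi)^2/\lambda}(x;w_1).$$

PROOF. The first claim follows from $\widehat{\phi h}=(2\pi)^{-1}\hat\phi*\hat h$, the inequality $|t|^r\le|t-s|^r+|s|^r$ and Young's inequality. It gives $Q_{N\mu(\phi)^2/\lambda}(\phi h;w_1)\le\lambda Q_N(h;w_2)$, which implies the second. □

We use two kinds of multipliers. Fix $\beta>0$ with $r'=\beta/(\beta+1)>r$. Let $\chi(y)=\exp\{1-(1-y^2)^{-\beta}\}$ for $|y|<1$ and $\chi(y)=0$ otherwise. Then $0\le\chi\le\chi(0)=1$ and $|\hat\chi(t)|\le C\exp(-|t|^{r'}/C)$; see (2.10) in Belitser and Levit (2001). Put $\chi_{x,b}(y)=\chi((y-x)/b)$. For $0<b\le1$,

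$$\mu(\chi_{x,b})=\frac1{2\pi}\int e^{\delta|t/b|^r}|\hat\chi(t)|dt\le\exp\big(Cb^{-rr'/(r'-r)}\big).$$

In particular, for $b$ as in (2.3) and large $n$,

$$\mu(\chi_{x,b})^2\log n\le\exp\sqrt{\log n}.\tag{3.1}$$

The second kind is sharply localized on $[0,\infty)$, at the price of being large just to the left of the origin. Write $\operatorname{sinc}z=\sin z/z$.

LEMMA 3.2. *Fix an integer $\nu\ge1$. For $N>1$, $0<\eta\le1$ and $v\ge0$ put $z(u)=\eta\{a_Nu(a_Nu+\log N)\}^{1/2}$ and*

$$\phi_{N,\eta,v}(u)=\operatorname{sinc}^{2\nu}(z(u)-z(v))+\operatorname{sinc}^{2\nu}(z(u)+z(v)).$$

*Then $\mu(\phi_{N,\eta,v})\le CN^{C\eta^r}$, where $C$ depends only on $\nu$ and $r$.*

PROOF. Write $a=a_N$. The function $\phi=\phi_{N,\eta,v}$ is even in $z(u)$. It is therefore a real entire function of $u$, of exponential type at most $2\nu\eta a$.

On $[-a^{-1}\log N,0]$ we have $|z(u)|\le\frac12\eta\log N$. As $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, this gives $|\phi|\le2N^{\nu\eta}$ there. On each of the two remaining half-lines, $z$ is real and monotone with $|z'|\ge\eta a$. Hence

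$$\int|\phi|\le\frac{2N^{\nu\eta}\log N}{a}+\frac{2\pi}{\eta a}.$$

By the Paley–Wiener theorem, $\hat\phi$ is supported in $|t|\le2\nu\eta a$, where $e^{\delta|t|^r}\le N^{(2\nu\eta)^r/2}$. So $\mu(\phi)\le CN^{(2\nu\eta)^r/2}(N^{\nu\eta}\eta\log N+1)$. It remains to use $\eta\log N\le N^\eta$ and $\eta\le\eta^r$. □

Next we solve the extremal problem for the step weight $w_{p,q}=pI_{(0,\infty)}+qI_{(-\infty,0]}$, where $p>q\ge0$. Put

$$S(t)=\frac{p-q}{q+N^{-1}e^{2\delta|t|^r}},\qquad\ell=\log(1+S),\qquad c(u)=\frac1{2\pi}\int e^{-itu}\ell(t)dt.$$

By Parseval's identity,

$$\frac{Q_N(h;w_{p,q})}{p-q}=\int_0^\infty h^2+\frac1{2\pi}\int\frac{|\hat h|^2}{S}.\tag{3.2}$$

Let $H(u,v)$ be the reproducing kernel of $\mathcal H$ under the squared norm (3.2), so that $K_N(u;w_{p,q})=H(u,u)/(p-q)$. Write $h_+=hI_{[0,\infty)}$. The next lemma is the classical result of Krein (1958) and Yovits and Jackson (1955), proved here in the form we need.

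LEMMA 3.3. *Let $\gamma=\sum_{l\ge1}(-1)^{l-1}c_+^{*l}/l!$, where $c_+^{*l}$ is the $l$-fold convolution. For $u,v\ge0$,*

$$H(u,v)=\gamma(|u-v|)-\int_0^{u\wedge v}\gamma(u-y)\gamma(v-y)\,dy,\tag{3.3}$$

$$H(u,u)=c(0)-\int_0^u\gamma^2=\frac1{2\pi}\int\frac S{1+S}+\int_u^\infty\gamma^2.\tag{3.4}$$

PROOF. The function $c$ is real, even, bounded and continuous. Since $|\ell'(t)|\le C|t|^{r-1}e^{-2\delta|t|^r}$, we have $\ell'\in L^\rho$ for some $\rho\in(1,2]$. The Hausdorff–Young inequality puts $uc(u)$ in the dual space, and Hölder's inequality then gives $c\in L^1$. Thus the series for $\gamma$ converges in $L^1$ and uniformly, $\gamma$ is continuous on $[0,\infty)$, and $\gamma(0)=c(0)$.

Let $\Psi=\exp\widehat{c_+}$. Then $|\Psi|^2=1+S$ and $1/\Psi=1-\hat\gamma$. Denote by $\mathsf T_\sigma$ the compression to $L^2(0,\infty)$ of the Fourier multiplier $\sigma$. The multipliers $\Psi$ and $1/\Psi$ leave $L^2(0,\infty)$ invariant. Therefore $\mathsf I+\mathsf T_S=\mathsf T_\Psi^*\mathsf T_\Psi$ and

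$$\mathsf I-(\mathsf I+\mathsf T_S)^{-1}=\mathsf I-(\mathsf I-\mathsf T_{\hat\gamma})(\mathsf I-\mathsf T_{\hat\gamma})^*.$$

The integral kernel of this operator is the right side of (3.3).

Now take a compactly supported $g\in L^2(0,\infty)$. The function $h=\int H(\cdot,v)g(v)dv$ represents integration against $g$ in the inner product (3.2). This means that $\hat h=S(\hat g-\widehat{h_+})$. Hence $h_+=\mathsf T_S(g-h_+)$, that is, $h_+=g-(\mathsf I+\mathsf T_S)^{-1}g$. Both sides of (3.3) are continuous, so (3.3) follows, and with it the first equality in (3.4).

For the second equality, note that $S/(1+S)=2\operatorname{Re}\hat\gamma-|\hat\gamma|^2$ is the Fourier transform of the continuous function $\gamma(|u|)-\int_0^\infty\gamma(y)\gamma(y+|u|)dy$, and invert at $u=0$. □

Let $H_N$ denote the kernel for $p=1$, $q=0$.

LEMMA 3.4. *Let $N\to\infty$.*

(i) *For large $N$, $\sup_{u\ge0}H_N(u,u)\le2\kappa_N$. Moreover, $\kappa_N^{-1}H_N(u/\kappa_N,v/\kappa_N)\to B_0(u,v)$ locally uniformly on $[0,\infty)^2$.*

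(ii) *If $u=u_N$ satisfies $\kappa_Nu\to\infty$, then $H_N(u,u)\sim A_N(u)/\pi$.*

PROOF. Drop the index from $a_N$ and $\kappa_N$. Let $\ell_0(t)=\max(\log N-2\delta|t|^r,0)$, so that $\int\ell_0=2\pi\kappa$. We have $S(az)=N^{1-|z|^r}$, and hence

$$0\le(\ell-\ell_0)(az)\le N^{-|1-|z|^r|}.$$

Dominated convergence gives

$$\int(\ell-\ell_0)^2\le\int(\ell-\ell_0)=o(a),\qquad\int_{-a}^ae^{-\ell_0}=o(a),\qquad\int\frac S{1+S}\sim2a.\tag{3.5}$$

The same bound shows that $\int|t|\ell(t)dt=O(a\kappa)$.

(i) It follows that $|c|\le c(0)\sim\kappa$ and $\sup|c'|=O(a\kappa)=o(\kappa^2)$. The first claim is now immediate from (3.4). Also $\kappa^{-1}c(u/\kappa)\to1$ boundedly and locally uniformly. Passing to the limit term by term in the series for $\gamma$, we get, locally uniformly on $[0,\infty)$,

$$\kappa^{-1}\gamma(u/\kappa)\to\sum_{l\ge1}\frac{(-u)^{l-1}}{(l-1)!\,l!}=j_1(u).$$

By (3.3), the rescaled kernel tends to $j_1(|u-v|)-\int_0^{u\wedge v}j_1(u-y)j_1(v-y)dy$. This limit agrees with $B_0$ on the two axes, because $(zj_1(z))'=j_0(z)$. Its derivative in the direction $(1,1)$ is $-j_1(u)j_1(v)$. Since $j_0'=-j_1$, that of $B_0$ is

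$$-\int_0^1\frac d{dt}\{t^2j_1(ut)j_1(vt)\}\,dt=-j_1(u)j_1(v).$$

So the two kernels coincide.

(ii) Write $A=A_N(u)$. By (3.4) and (3.5), it suffices to prove

$$\int_u^\infty\gamma^2=(A-a)/\pi+o(A).\tag{3.6}$$

Define $c_0\in L^2$ by $\hat c_0=\ell_0$. The Fourier transform of $(c_0)_+$ is $\ell_0/2+i\vartheta$, where

$$\vartheta(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{\ell_0(y)}{t-y}\,dy,\qquad-\vartheta'(t)=\frac{\log N}{a}D(|t|/a)\quad(|t|>a).$$

In particular $-\vartheta'(A)=u$. Define $\gamma_0\in L^2$ by $\hat\gamma_0=1-e^{-\ell_0/2-i\vartheta}$. The function $e^{-z}$ is 1-Lipschitz on $\operatorname{Re}z\ge0$, so $\int(\gamma-\gamma_0)^2\le\int(c-c_0)^2=o(a)$. We may therefore replace $\gamma$ by $\gamma_0$ in (3.6).

Fix $0<\epsilon<1/2$. For $T>2A$, split $[-T,T]$ into

$$E_1=\{a<|t|<(1-\epsilon)A\},\qquad E_2=\{(1+\epsilon)A<|t|\le T\}$$

and the remainder $E_0$. The set $E_1$ may be empty. Put

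$$g_l(v)=\frac1{2\pi}\int_{E_l}e^{-\ell_0(t)/2-i(\vartheta(t)+tv)}dt.$$

Then $\gamma_0(v)$ is the $L^2$-limit of $\sin(Tv)/(\pi v)-g_0(v)-g_1(v)-g_2(v)$ as $T\to\infty$. Parseval's identity and (3.5) give

$$\int g_0^2\le\epsilon A+o(a),\qquad\Big|\int g_1^2-\frac{A-a}\pi\Big|\le\epsilon A.$$

Since $z^2D(z)$ decreases, $-\vartheta'\ge(1+\epsilon)u$ on $E_1$ and $-\vartheta'\le(1-\epsilon)u$ on $E_2$. On each of the intervals forming these sets, $\ell_0=0$ and $\vartheta'$ is monotone. Van der Corput's lemma (Stein (1993), Chapter VIII) states that $|\int e^{i\Phi}|\le4/\lambda$ over an interval on which $\Phi'$ is monotone and $|\Phi'|\ge\lambda$. It bounds $|g_1(v)|$ for $v\le u$, and $|g_2(v)|$ for $v\ge u$, by $C/(|v-u|+\epsilon u)$. Thus, uniformly in $T$,

$$\int_{-\infty}^ug_1^2+\int_u^\infty g_2^2+\int_u^\infty\frac{\sin^2(Tv)}{\pi^2v^2}dv\le\frac C{\epsilon u}=o(A),$$

because $Au\ge\sqrt{\kappa u}\to\infty$ by (2.6). The triangle inequality in $L^2(u,\infty)$ now gives

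$$\Big|\int_u^\infty\gamma_0^2-\frac{A-a}\pi\Big|\le C\sqrt\epsilon\,A+o(A).$$

As $\epsilon$ is arbitrary, (3.6) follows. □

For $\alpha\ge0$, let $\mathcal E_\alpha$ be the space of real entire functions $g$ such that $g(z^2)$ has exponential type at most 2 and $\int_0^\infty g(u)^2u^\alpha du<\infty$. This integral is its squared norm. Clearly $\mathcal E_\alpha\subset\mathcal E_0$. After the substitution $u=z^2$, the Paley–Wiener and Plancherel theorems for the Hankel transform read as follows.

LEMMA 3.5 (Griffith (1955)). *The formula $g(u)=\int_0^1j_\alpha(ut)\zeta(t)t^\alpha dt$ maps the real space $L^2((0,1),t^\alpha dt)$ isometrically onto $\mathcal E_\alpha$. Consequently $\mathcal E_\alpha$ is a Hilbert space with reproducing kernel $B_\alpha$.*

The last lemma controls (2.4), however little information the sample carries on $G$. Its proof uses the standard martingale treatment of product-limit estimators (Andersen *et al.* (1993)).

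LEMMA 3.6. *Let $F$ be continuous, $G$ arbitrary and $256\le M<m$. Put $\omega=\sup_y\bar G(y)/\tilde w(y)$, so that $\omega\ge1$. With an absolute constant $C$, and for all $y$ with $\bar F(y)>0$,*

$$E\omega^2\le1+\frac C{\sqrt M},\qquad E\Big[\omega\,\frac{(\tilde w(y)-\bar G(y))^2}{\tilde w(y)}\Big]\le\frac{CM}{m\bar F(y)}.$$

PROOF. Let $\Lambda=-\log\bar G\in[0,\infty]$. We may take $C_i=\inf\{y:\Lambda(y)\ge\zeta_i\}$, with independent standard exponential $\zeta_i$. Put

$$Y(s)=\#\{i\le m:\zeta_i\wedge\Lambda(T_i)\ge s\},\qquad\mathcal N(s)=\#\{i\le m:\zeta_i\le s\wedge\Lambda(T_i)\}.$$

Then $\mathcal N(s)-\int_0^sY$ is a martingale. For real $L\ge M$ define

$$\Pi_L(s)=\prod_{v\le s}\Big(1-\frac{I\{Y(v)>L\}\,\Delta\mathcal N(v)}{Y(v)}\Big),\qquad\sigma_L=\int_0^\infty I\{Y(v)>L\}dv,$$

and $\xi_L=\sup_s|\log\Pi_L(s)+s\wedge\sigma_L|$.

Almost surely, ties occur only among censored observations, and their order does not affect (2.4). If we order them by $\zeta_i$, the number at risk at a censored observation $i$ is $Y(\zeta_i)$. Hence $\tilde w(y)=\Pi_M(\Lambda(y))$, and so $\omega\le e^{\xi_M}$.

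The martingale $U(s)=\int_0^sI\{Y>L\}Y^{-1}d\mathcal N-s\wedge\sigma_L$ has jumps $1/l$ with distinct integers $l>L$. The sum of its squared jumps is thus at most $2/L$. We use $|\log(1+z)-z|\le z^2$, valid for $|z|\le1/2$, twice. First, $\xi_L\le\sup|U|+2/L$. Second, the stochastic exponential of $\pm\sqrt L\,U$ is at least $\exp(\pm\sqrt L\,U-2)$. This exponential is a positive supermartingale, so the maximal inequality gives $\Pr(\sqrt L\,\xi_L>z)\le2e^{3-z}$. As $\sqrt L\ge16$,

$$E(e^{\xi_L}-1)^8\le E\xi_L^8e^{8\xi_L}\le CL^{-4}.\tag{3.7}$$

This proves the first assertion.

Fix $y$, and write $s=\Lambda(y)$, $w=\bar G(y)$ and $\epsilon=M/(m\bar F(y))$. Let $X$ be the random variable in the second assertion. For finite $v\in[0,s]$, the variable $Y(v)$ is binomial with mean at least $Me^{-v}/\epsilon$. By Chernoff's bound, a binomial variable with mean at least $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

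For $z\ge2$, the event $e^{-(s\wedge\sigma_M)}>\max(w,z\epsilon)$ forces $Y(v)\le M$ at $v=-\log\max(w,z\epsilon)$. Its probability is therefore at most $e^{-Mz/8}$. Hence $Ee^{-4(s\wedge\sigma_M)}\le C(w+\epsilon)^4$. Since

$$X\le\omega\tilde w(y)+\omega^2w\le2e^{2\xi_M}e^{-(s\wedge\sigma_M)},$$

(3.7) and the Cauchy–Schwarz inequality give $EX^2\le C(w+\epsilon)^2$. This settles the case $w\le2\epsilon$.

If $w>2\epsilon$, take $L=Mw/(2\epsilon)$. The event $\{Y(s)>L\}$ has probability at least $1-e^{-L/4}$. On it, $\tilde w(y)=\Pi_L(s)$ and $s\le\sigma_L$, so that $X\le we^{2\xi_M}(e^{\xi_L}-1)^2$. Using (3.7) on this event and the bound for $EX^2$ on its complement, we get $EX\le Cw/L+Cwe^{-L/8}\le C\epsilon$. □

## 4. Evaluation lemma

The next lemma supplies the constants. It also closes the gap between $n_-$ and $n_+$ in Theorems 2.1 and 2.2.

LEMMA 4.1 (EVALUATION LEMMA). *In each case of Theorem 2.3, $K_N(x_n;\bar G)\sim\psi_n$ for every sequence $N=N_n$ with $\log N\sim\log n$.*

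PROOF. We have $a_N\sim a_n$, $\kappa_N\sim\kappa_n$ and, by (2.6), $A_N(u)\sim A_n(u)$ uniformly in $u$. It therefore suffices to prove the three formulas with $a_N,\kappa_N,A_N$ in place of $a_n,\kappa_n,A_n$, along an arbitrary sequence $N\to\infty$. We use freely that $\|\cdot\|$ is invariant under shifts and reflection.

*Case* (a). For $p>q>0$, formula (3.4) and dominated convergence give

$$K_N(0;w_{p,q})=\frac{a_N}{2\pi(p-q)}\int\log\frac{p+N^{|z|^r-1}}{q+N^{|z|^r-1}}\,dz\sim\frac{a_N}{\pi\mathcal L(p,q)}.\tag{4.1}$$

Now let $p=\bar G(x-)\ge q=\bar G(x)>0$ and $w(u)=\bar G(x_n-u)$. Fix $0<\epsilon<q/2$, and put $w^-=w_{p-\epsilon,q-2\epsilon}$ and $w^+=w_{p+2\epsilon,q+\epsilon}$. For some fixed $d\in(0,1]$ and all large $n$, we have $w^-\le w\le w^+$ on $[-d,d]$. Lemma 3.1 with $\phi=\chi_{0,d}$ and $\mu=\mu(\phi)$ yields

$$K_{N/\mu^2}(0;w^+)\le K_N(0;w)\le K_{N\mu^2}(0;w^-).$$

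Apply (4.1) and let $\epsilon\to0$.

In the remaining cases put $w(u)=\bar G(\tau-u)$, $v=\tau-x_n$ and $\kappa=\kappa_N$, so that $K_N(x_n;\bar G)=K_N(v;w)$. The weight $w$ is nondecreasing, at most one, and positive exactly on $(0,\infty)$. By (RV), $w(2u)\le2^{\alpha+1}w(u)$ for small $u$. Iteration gives

$$w(\lambda u)\le C\lambda^{\alpha+1}w(u)\qquad(\lambda\ge1,\ u>0).\tag{4.2}$$

In particular $w(1/\kappa)=N^{-o(1)}$. Fix an integer $\nu>\alpha+1$ in Lemma 3.2. On $(0,\infty)$, the function $z(u)/\sqrt u$ of that lemma is increasing and at least $\eta\sqrt\kappa$.

*Case* (b), *upper bound.* Put $w_N(u)=w(u/\kappa)/w(1/\kappa)$, which tends to $u^\alpha$ for $u>0$. Write $Q^0(h)=Q_N(h;I_{(0,\infty)})$. Let $h$ attain $K_N(v;w)$, normalized by $Q_N(h;w)=w(1/\kappa)/\kappa$, and put $g_N(u)=h(u/\kappa)$. Then

$$\int_0^\infty g_N^2w_N\le1,\qquad g_N(\kappa v)^2=K_N(v;w)\,w(1/\kappa)/\kappa.$$

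By Lemma 3.4(i), $h^2\le2\kappa Q^0(h)$ on $[0,\infty)$. So the interval $[0,1/(4\kappa)]$ contributes at most half of $Q^0(h)$, and

$$Q^0(h)\le\frac{2Q_N(h;w)}{w(1/(4\kappa))}\le\frac C\kappa.$$

The reproducing property now gives, for any finitely many $u_i\ge0$ and real $t_i$,

$$\Big(\sum_it_ig_N(u_i)\Big)^2\le C\sum_{i,l}t_it_l\,\kappa^{-1}H_N(u_i/\kappa,u_l/\kappa).$$

By Lemma 3.4(i), the $g_N$ are bounded and equicontinuous on compact subsets of $[0,\infty)$. Any subsequential limit $g$ satisfies

$$\Big(\sum_it_ig(u_i)\Big)^2\le C\int_0^1\Big(\sum_it_ij_0(u_iy)\Big)^2dy.$$

By the Riesz theorem, $g(u)=\int_0^1j_0(uy)\zeta(y)dy$ for some $\zeta\in L^2(0,1)$, so $g\in\mathcal E_0$. Fatou's lemma gives $\int_0^\infty g^2u^\alpha du\le1$. Hence $g$ lies in the unit ball of $\mathcal E_\alpha$, and $g(s)^2\le B_\alpha(s,s)$ by Lemma 3.5. Thus

$$\limsup K_N(v;w)\,w(1/\kappa)/\kappa\le B_\alpha(s,s).$$

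*Case* (b), *lower bound.* Let $g=B_\alpha(\cdot,s)\in\mathcal E_\alpha\subset\mathcal E_0$. Finite sums $\sum t_iB_0(\cdot,u_i)$ with $u_i\ge0$ are dense in $\mathcal E_0$. Convergence in $\mathcal E_0$ implies uniform convergence on $[0,\infty)$, since $B_0(u,u)\le1$. To such a sum associate $\kappa^{-1}\sum t_iH_N(\cdot,u_i/\kappa)\in\mathcal H$. Lemma 3.4(i) and a diagonal choice then give $h_N\in\mathcal H$ with

$$Q^0(h_N)\le C/\kappa,\qquad h_N(\cdot/\kappa)\to g\quad\text{locally uniformly on }[0,\infty).$$

Fix $\lambda>1$ and a small $\eta>0$, and let $\phi=\frac12\phi_{N,\eta,0}$. On $[0,\infty)$ we have $0\le\phi\le1$. By (4.2), $\phi(u/\kappa)^2w_N(u)\le C_\eta/u$ for $u\ge1$. Use dominated convergence on bounded intervals, and the bound $\int_0^\infty h_N(u/\kappa)^2du\le C$ for the tail. This gives

$$\limsup\frac\kappa{w(1/\kappa)}\int(\phi h_N)^2w\le\int_0^\infty g^2u^\alpha du=B_\alpha(s,s).$$

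If $\eta$ is small enough, Lemmas 3.1 and 3.2 show that

$$N^{-\lambda}\|\phi h_N\|^2\le CN^{1-\lambda+C\eta^r}/\kappa=o(w(1/\kappa)/\kappa).$$

Finally $h_N(v)\to B_\alpha(s,s)$, and $\phi(v)$ has a limit which tends to one as $\eta\to0$. Testing with $\phi h_N$ and letting $\eta\to0$, we obtain

$$\liminf K_{N^\lambda}(v;w)\,w(1/\kappa_N)/\kappa_N\ge B_\alpha(s,s).$$

Apply this with $N^{1/\lambda}$ in place of $N$, which multiplies $\kappa_N$ and $s$ by $\rho=\lambda^{-1-1/r}$. By (RV),

$$\liminf K_N(v;w)\,w(1/\kappa_N)/\kappa_N\ge\rho^{1+\alpha}B_\alpha(\rho s,\rho s).$$

Let $\lambda\downarrow1$.

*Case* (c). Here $v\to0$ and $\kappa v\to\infty$. Take $\eta=(\kappa v)^{-1/4}$ and $\phi=\phi_{N,\eta,v}$. Then $z(v)\to\infty$, $\phi(v)\ge1$ and $\mu(\phi)=N^{o(1)}$. Since $z(u)/\sqrt u$ increases, for $u\ge0$ we have

$$0\le\phi(u)\le1+z(v)^{-2\nu},\qquad\phi(u)\le2\big\{z(v)\,|\sqrt{u/v}-1|\big\}^{-2\nu}.\tag{4.3}$$

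Fix $0<\epsilon<1/2$. Uniformly on the real line,

$$\phi^2w\le(1+o(1))\,w((1+\epsilon)v)\,I_{(0,\infty)},\qquad\phi^2I_{(\epsilon v,\infty)}\le\frac{1+o(1)}{w((1-\epsilon)v)}\,w.$$

Indeed, monotonicity of $w$ and the first bound in (4.3) give the first inequality for $u\le(1+\epsilon)v$ and the second for $u\ge(1-\epsilon)v$. For the other $u$, use (4.2) and the second bound in (4.3).

Apply Lemma 3.1 to both inequalities. Since $w(v)=N^{-o(1)}$, there are $N',N''$ with $\log N'\sim\log N''\sim\log N$ such that

$$(1+o(1))\frac{H_{N'}(v,v)}{w((1+\epsilon)v)}\le K_N(v;w)\le(1+o(1))\frac{H_{N''}((1-\epsilon)v,(1-\epsilon)v)}{w((1-\epsilon)v)}.$$

By Lemma 3.4(ii), (2.6) and (RV), all limit points of $\pi w(v)K_N(v;w)/A_N(v)$ lie between $(1+\epsilon)^{-\alpha}$ and $(1-\epsilon)^{-\alpha-1/2}$. Let $\epsilon\to0$. □

## 5. Proofs of theorems

PROOF OF THEOREM 2.1. Put $N=n\log n$ and $\tilde K=K_N(x;\tilde wI_W)=Q_N(\tilde k;\tilde wI_W)$. Since $\tilde w\ge\bar G/\omega$ and $\omega\ge1$, Lemma 3.1 with $\phi=\chi_{x,b}$ and (3.1) give

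$$\tilde K\le\omega K_N(x;\bar GI_W)\le\omega K_{n_+}(x;\bar G).\tag{5.1}$$

Condition on the first $m$ observations. An uncensored observation has subdensity $f\bar G$. By (2.1), the conditional variance of (2.5) is at most

$$\frac1{n-m}\int_W\tilde k^2f\bar G\le\frac{\omega\,(f(x)+Cb)}{n-m}\,\tilde K.$$

By (2.2) with $h=f$, the conditional bias equals $\int_W\tilde kf(\bar G-\tilde w)-N^{-1}\langle\tilde k,f\rangle$. By the Cauchy–Schwarz inequality, its square is at most

$$\tilde K\Big(\int_Wf^2\,\frac{(\bar G-\tilde w)^2}{\tilde w}+\frac PN\Big).$$

Again by (2.1), $f(y+t)\ge f(y)-Ct$ for $t\ge0$. Integrating over $0\le t\le f(y)/C$ gives $f(y)^2\le2C\bar F(y)$. This cancels the factor $1/\bar F(y)$ in Lemma 3.6, and points with $\bar F(y)=0$ contribute nothing. Using (5.1) and taking expectations, we obtain

$$E_f(\tilde f_n(x)-f(x))^2\le K_{n_+}(x;\bar G)\Big\{\frac{(1+CM^{-1/2})(f(x)+Cb)}{n-m}+\frac{CbM}m+\frac C{n\log n}\Big\}.$$

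By (2.3), $M\to\infty$, $m/n\to0$ and $bM/m=O(b^{1/2}/n)$. The constants, and the bound on $f(x)$, depend only on $\delta,r,P$. The theorem follows. □

PROOF OF THEOREM 2.2. Take $f_0\in V$ with $f_0(x)>0$. Choose $d>0$ so that $f_0\ge f_0(x)/2$ on $[x-3d,x+3d]$, and so that $x+3d<\tau$ if $x<\tau$. Let $g\in\mathcal H$ be a probability density supported in $[x+d,x+2d]$, obtained by shifting and rescaling $\chi$. With $b$ from (2.3), let $W=[x_n-b,x_n+b]$. For large $n$ this interval lies in $(x-d,x+d)$.

Put $K=K_{n_-}(x_n;\bar G)$ and $h=K^{-1/2}\chi_{x_n,b}\,k_{n_-,x_n,\bar G}$. Then $h$ is supported in $W$. By Lemma 3.1 and (3.1),

$$h(x_n)^2=K,\qquad\int h^2\bar G\le1,\qquad\|h\|^2\le n/\log n.\tag{5.2}$$

Consider the family

$$f_\theta=f_0+\theta h_0,\qquad h_0=h-g\int h,\qquad|\theta|\le\theta_n=n^{-1/2}(\log n)^{1/4}.$$

We need two facts about it.

PROPOSITION 5.1. *For large $n$ all $f_\theta$ belong to $V$, and $\sup_{\theta,y}|f_\theta(y)-f_0(y)|\to0$.*

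PROOF. By (2.1) and (5.2),

$$\theta_n\Big(\|h_0\|+\sup|h_0|+\int|h_0|\Big)\le C\theta_n\|h\|\le C(\log n)^{-1/4}.$$

The function $h_0$ has integral zero and is supported where $f_0\ge f_0(x)/2$. So $f_\theta$ is a density for large $n$. It belongs to $V$ because $\|f_0\|^2<P$ and $V$ is open. □

PROPOSITION 5.2. *The Fisher information of one observation satisfies $\sup_{|\theta|\le\theta_n}I(\theta)\le1/f_0(x)+o(1)$.*

PROOF. On $\{\Delta=1\}$ the observation has density $f_\theta$ with respect to $\bar G(y)dy$. On $\{\Delta=0\}$ it has density $\bar F_\theta$ with respect to $dG$. Hence, with $\Phi(y)=\int_{-\infty}^yh_0$,

$$I(\theta)=\int_W\frac{h^2\bar G}{f_\theta}+\Big(\int h\Big)^2\int\frac{g^2\bar G}{f_\theta}+\int\frac{\Phi^2}{\bar F_\theta}\,dG.$$

The first term is at most $1/f_0(x)+o(1)$, by (5.2) and Proposition 5.1. In the third term, $\Phi$ vanishes for $y\ge x+2d$, and $\bar F_\theta(y)\ge df_0(x)/2$ for all other $y$.

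If $x<\tau$, then $\bar G$ is bounded away from zero on $W$. So (5.2) gives $\int|h|\le C\sqrt b$, and the last two terms are $O(b)$.

If $x=\tau$, then $g$ is supported beyond $\tau$ and the second term vanishes. For $y\le\tau$, the Cauchy–Schwarz inequality and (5.2) give $\Phi(y)^2\le\int_{W\cap(-\infty,y)}dt/\bar G(t)$. By Fubini's theorem,

$$\int\Phi^2dG\le\int_{W\cap(-\infty,\tau)}\frac{1}{\bar G(t)}\int_{(t,\infty)}dG(y)\,dt\le2b.$$

The third term is again $O(b)$. □

Give $\theta$ the prior density $\theta_n^{-1}\cos^2(\pi\theta/(2\theta_n))$ on $[-\theta_n,\theta_n]$. Its Fisher information is $\pi^2/\theta_n^2=o(n)$. Since $\partial f_\theta(x_n)/\partial\theta=h(x_n)$, the van Trees inequality (Gill and Levit (1995)) and the two propositions give

$$r_n(V,x_n)\ge\frac{h(x_n)^2}{n\sup_\theta I(\theta)+\pi^2\theta_n^{-2}}\ge(f_0(x)-o(1))\frac Kn.$$

Taking the supremum over $f_0$ completes the proof. □

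PROOF OF THEOREM 2.3. Theorems 2.1 and 2.2 give

$$(f_V(x)-o(1))K_{n_-}(x_n;\bar G)\le n\,r_n(V,x_n)\le nR_n(\tilde f_n,V,x_n)\le(f_V(x_n)+\epsilon_n)K_{n_+}(x_n;\bar G).$$

Here $f_V(x_n)\to f_V(x)>0$ and $\log n_\pm\sim\log n$. By the Evaluation Lemma 4.1, both ends are asymptotically equal to $f_V(x)\psi_n$. □
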